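# A Short Proof of the Uniform Rate for Recursive Kernel Density Estimators Under Censoring and β-mixing, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mar, Diouf and Deme (2024) state that the recursive kernel density estimator for right-censored β-mixing lifetimes converges almost surely, uniformly on $[0,\tau]$, at the rate $\max\{(\log n/(nh_n))^{1/2},h_n^2\}$. We show that this statement is false as printed, and give a short proof of a corrected version. We add three standard conditions, on the endpoints of the interval, on the stepsizes $\gamma_n$, and on the joint laws of pairs of lifetimes. Under them the rate is $\max\{(\gamma_n\log n/h_n)^{1/2},h_n^2\}$, which is the announced rate whenever $\gamma_n=O(1/n)$. Counterexamples show that none of the three conditions can simply be deleted. The proof rests on one elementary exponential bound and on a contraction between the times $N$ and $2N$. The required rate for the Kaplan–Meier estimator is derived from the same bound.

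**Keywords:** Censored Data, Recursive Kernel Estimator, Almost Sure Convergence, β-mixing

## 1. Introduction

Consider a strictly stationary sequence of positive lifetimes $T_1,T_2,\dots$ with distribution function $F$ and density $f$. We measure its dependence by the coefficients of Volkonskii and Rozanov [17]. In their total variation form (see [1]) they are

$$\beta(n)=\sup_{j\ge1}\ \sup_E\big|\mathbb P_{(V,W)}(E)-(\mathbb P_V\otimes\mathbb P_W)(E)\big|,\qquad V=(T_k)_{k\le j},\quad W=(T_k)_{k\ge j+n}, \tag{1}$$

with $\beta(0)=1$. The sequence is β-mixing if $\beta(n)\to0$.

Under right censoring one observes only $Y_k=\min(T_k,C_k)$ and $\delta_k=\mathbb 1_{\{T_k\le C_k\}}$, where the censoring times $C_k$ have distribution function $G$. Write $\bar F=1-F$ and $\bar G=1-G$. The Kaplan–Meier estimator [8] of $\bar G$ is

$$\bar G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big)\quad\text{for }t<Y_{(n)},\qquad \bar G_n(t)=0\quad\text{otherwise}. \tag{2}$$

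Given a kernel $K$, bandwidths $h_k$ and stepsizes $\gamma_k$, the recursive estimator of $f$ is

$$\hat f_n(t)=\sum_{k=1}^n w_{nk}\,\frac{\delta_k}{h_k\bar G_n(Y_k)}K\Big(\frac{t-Y_k}{h_k}\Big),\qquad w_{nk}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j). \tag{3}$$

Terms with a zero denominator are omitted. Replacing $\bar G_n$ by $\bar G$ gives the pseudo-estimator $\tilde f_n$, which satisfies $\tilde f_0=0$ and

$$\tilde f_n=(1-\gamma_n)\tilde f_{n-1}+\gamma_nZ_n,\qquad Z_k(t)=\frac{\delta_k}{h_k\bar G(Y_k)}K\Big(\frac{t-Y_k}{h_k}\Big). \tag{4}$$

Mokkadem, Pelletier and Slaoui [14] studied this Robbins–Monro scheme for complete independent data. Recursive estimators for censored data are treated by Slaoui [15] and Leulmi et al. [9], and for α-mixing data by Slaoui and Khardani [16]. For nonrecursive estimators under both censoring and α-mixing, uniform rates are due to Liebscher [10] and, in regression, to Guessoum and Ould Saïd [7]. Mar, Diouf and Deme studied asymptotic normality in the β-mixing model in [12]. Theorem 2.1 of their paper [11] asserts that

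$$\sup_{t\in[0,\tau]}|\hat f_n(t)-f(t)|=O\left(\max\Big\{\sqrt{\frac{\log n}{nh_n}},\,h_n^2\Big\}\right)\quad\text{a.s.} \tag{5}$$

**The hypotheses printed in [11] do not imply (5)**, as Proposition 2.2 shows. The argument given there bounds $\beta(1)$ by $\beta(n)$ in its display (14), and bounds negative powers of $h_k$ by $h_k^2$. We therefore prove a corrected statement. It keeps the estimator, the interval, the almost sure convergence and the power of the logarithm.

The proof in [11] calls on Rhomari's inequality, on three asymptotic relations for the weights, and on a law of the iterated logarithm for $\bar G_n$. The proof in [7] uses a Fuk–Nagaev type inequality and an iterated logarithm bound modelled on Cai [2]. Two choices let us do without all of these.

* We examine the recursion only between the times $N$ and $2N$. There the bandwidths are all comparable, as are the stepsizes, and the earlier observations enter through one contraction factor.
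* We pass to independent blocks once for the whole window, simultaneously for all $n$ and $t$. A Chernoff bound then handles both the kernel sums and $\bar G_n$.

The ingredients are classical. Blocking goes back to Bernstein. The total variation comparison with independent blocks comes from [17] and Eberlein [5], and Yu [18] applied it to suprema. Combining two covariance bounds is a standard device, found for instance in Masry [13]. Identity (11) is Duhamel's equation [6], and the contraction is in the spirit of Chung's lemma [3]. Our last two counterexamples use a type of Markov chain employed by Doukhan, Massart and Rio [4].

## 2. Hypotheses and Main Results

A positive sequence $(u_n)$ belongs to $\mathcal{GS}(\eta)$ if $n(1-u_{n-1}/u_n)\to\eta$. The following hypotheses are taken from [11].

**M₁.** $(T_k)$ is strictly stationary and β-mixing, with density $f$.

**M₂.** The $C_k$ are i.i.d. and independent of $(T_k)$.

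**K.** $K$ is a compactly supported Lipschitz density with $\int uK(u)\,du=0$.

**D₁.** $F(\tau)<1$, and $f$ has two continuous derivatives on $[0,\tau]$.

**D₂.** $\beta(n)=O(n^{-\nu})$ for every $\nu>4$.

**H.** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(h_n)\in\mathcal{GS}(-a)$, where $1/2<\alpha\le1$ and $0<a<1$.

The other bandwidth conditions of [11] follow from **H**. Its second moment condition is not needed, and it holds in all our counterexamples. We add three conditions.

**A₁.** $G(\tau)<1$, and the derivatives in **D₁** are two-sided at $0$ and $\tau$, with $f=0$ on $(-\infty,0)$.

**A₂.** $a<\alpha$, and $\liminf n\gamma_n>\rho:=\min\{2a,(\alpha-a)/2\}$.

**A₃.** There is a constant $c$ such that $\mathbb P(T_1\in I,\,T_j\in I)\le c|I|^2$ for all $j\ge2$ and all intervals $I$ in a fixed neighbourhood of $[0,\tau]$.

Condition **A₂** is the stepsize condition of [14], with a lower limit in place of a limit. It holds for $\gamma_n=1/n$ and every $a$. Condition **A₃** holds when the pairs $(T_1,T_j)$ have uniformly bounded densities; compare Assumption A6 of [7].

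***Theorem 2.1.*** *Assume* **M₁, M₂, K, D₁, D₂, H, A₁** *and* **A₂**. *If $5a\ge\alpha$, assume also* **A₃**. *Then*

$$\sup_{t\in[0,\tau]}|\hat f_n(t)-f(t)|=O(r_n)\quad\text{a.s.},\qquad r_n=\max\Big\{\sqrt{\frac{\gamma_n\log n}{h_n}},\,h_n^2\Big\}. \tag{6}$$

*In particular, (5) then holds if $\gamma_n=O(1/n)$ or if $5a<\alpha$. When* **A₃** *holds,* **D₂** *can be weakened to $\beta(n)=O(n^{-\nu})$ for a single $\nu>2$ with $(\alpha-a)(\nu+1)>2$.*

The proof uses one proposition and three lemmas. From now on $N$ tends to infinity through the powers of $2$, and $\|\cdot\|$ is the supremum norm on $[0,\tau]$. The letter $c$ denotes positive constants whose value may change.

***Proposition 2.1.*** *Assume* **M₁, M₂** *and $\beta(n)=O(n^{-\nu})$ for some $\nu>0$. Let $v_N=N^{-\kappa+o(1)}$ with $\kappa(\nu+1)>2$. Let $\mathcal S_N$ be a family of $N^{O(1)}$ sums $S=\sum_{k\le2N}U_k$, where $U_k$ is a function of $(T_k,C_k)$. Suppose that, uniformly over the family and with nonrandom constants,*

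$$|U_k|=O(v_N),\qquad \sum_{j,k}|\operatorname{Cov}(U_j,U_k)|=O(v_N).$$

*Then $\max_{S\in\mathcal S_N}|S-\mathbb ES|=O(\sqrt{v_N\log N})$ a.s.*

The lemmas are stated under the hypotheses of Theorem 2.1.

***Lemma 2.1.*** $\|\mathbb EZ_k-f\|=O(h_k^2)$.

***Lemma 2.2.*** *Let $S_{N,n}=\sum_{k=N+1}^nw_{nk}Z_k$. Then $\max_{N<n\le2N}\|S_{N,n}-\mathbb ES_{N,n}\|=O(r_N)$ a.s.*

***Lemma 2.3.*** *If $\bar F(b)\bar G(b)>0$, then $\sup_{t\le b}|\bar G_n(t)/\bar G(t)-1|=O(\sqrt{\log n/n})$ a.s.*

The last statement justifies our changes to the theorem of [11]. It plays no part in the proof of Theorem 2.1.

***Proposition 2.2.*** *Under* **M₁, M₂, K, D₁, D₂** *and* **H**, *the conclusion (5) can fail in each of the following situations.*

*(a) Either one of the two parts of* **A₁** *is violated, the rest of* **A₁–A₃** *holds, and $\gamma_n=1/(n+1)$.*

*(b) Either one of the two parts of* **A₂** *is violated, and the rest of* **A₁–A₃** *holds.*

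*(c)* **A₁–A₃** *hold, and $\alpha/5<a<\alpha<1$.*

*(d)* **A₁** *and* **A₂** *hold, $\gamma_n=1/(n+1)$ and $h_n=n^{-1/5}$, but* **A₃** *is violated.*

*Moreover:*

*(e) If* **D₂** *is assumed only for one given $\nu>4$, then for each $a\in(\frac{\nu-1}{\nu+1},1)$ the conclusion (5) can fail although* **A₁–A₃** *hold and $\gamma_n=1/(n+1)$.*

For $\alpha=1$, the last sentence of Theorem 2.1 covers $a<(\nu-1)/(\nu+1)$, so (e) shows that this threshold is sharp. We do not treat equality, and we do not claim that **A₁–A₃** are the weakest possible conditions.

## 3. Proofs

We use two elementary facts. First, adjoining the $C_k$ to the $T_k$ multiplies both laws in (1) by the same product measure. The pairs $(T_k,C_k)$ therefore have the same coefficients $\beta(n)$. In particular, if $U_j$ and $U_k$ are functions of the $j$-th and $k$-th pairs, both bounded by $M$, then

$$|\operatorname{Cov}(U_j,U_k)|\le2M^2\beta(|j-k|). \tag{7}$$

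Second, $(u_n)\in\mathcal{GS}(\eta)$ means that $\log(u_n/u_{n-1})=(\eta+o(1))/n$. Summing gives $u_n=n^{\eta+o(1)}$, and $u_k/u_N\sim(k/N)^\eta$ uniformly for $N\le k\le2N$. For such $k$ it follows that

$$\gamma_k\asymp\gamma_N,\qquad h_k\asymp h_N,\qquad r_k\asymp r_N=N^{-\rho+o(1)},\qquad r_{2N}/r_N\to2^{-\rho}. \tag{8}$$

### 3.1. Proof of Proposition 2.1

Centre the $U_k$, and multiply $v=v_N$ by a constant so that both hypotheses hold with the bound $v$. Put

$$s=\sqrt{v\log N},\qquad p=\lfloor1/s\rfloor,\qquad\lambda=s/v.$$

Cut $\{1,\dots,2N\}$ into consecutive blocks of length $p$, the last possibly shorter. Let $S'$ be the part of $S$ coming from the odd-numbered blocks. The even-numbered blocks are treated in the same way.

The sum $B$ over one block satisfies $|\lambda B|\le\lambda pv\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\lambda B}\le\exp(\lambda^2\operatorname{Var}B)$. The block variances add up to at most $v$. If the odd blocks were independent, Markov's inequality would therefore give, for any $A>0$,

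$$\mathbb P(|S'|>As)\le2\exp(\lambda^2v-A\lambda s)=2N^{1-A}.$$

There are $\lceil N/p\rceil$ odd blocks, separated by gaps of length $p$. Detach them one at a time using (1). This shows that the joint law of the data in these blocks differs from the product of the block laws by at most $(N/p)\beta(p)$ on every event. We apply this to the single event that some member of the family is large:

$$\mathbb P\Big(\max_{\mathcal S_N}|S'|>As\Big)\le2|\mathcal S_N|N^{1-A}+\frac Np\beta(p)\le2|\mathcal S_N|N^{1-A}+N^{1-\kappa(\nu+1)/2+o(1)}.$$

For a large fixed $A$, both terms are eventually bounded by a negative power of $N$. They are thus summable over the powers of $2$, and the Borel–Cantelli lemma completes the proof. ∎

### 3.2. Proof of Lemma 2.1

Fix $b_0>\tau$ with $\bar F(b_0)\bar G(b_0)>0$. For large $k$, the function $Z_k$ vanishes on $[0,\tau]$ unless $Y_k=T_k\le b_0$. Since $T_k$ has no atoms, $\mathbb E(\delta_k\mid T_k)=\bar G(T_k)$ a.s. Hence

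$$\mathbb EZ_k(t)=\int K(u)f(t-h_ku)\,du.$$

By **D₁** and **A₁**, $|f'(t+x)-f'(t)|\le c|x|$ for all $t\in[0,\tau]$ and all small $x$. (If $t+x$ leaves the interval, pass through the endpoint.) Thus $f(t-h_ku)=f(t)-h_kuf'(t)+O(h_k^2)$, uniformly in $t$ and on the support of $K$. The linear term integrates to zero. ∎

### 3.3. Proof of Lemma 2.2

Write $h=h_N$, and let $N<j,k\le n\le2N$ with $N$ large. By (8), for $t\in[0,\tau]$,

$$0\le w_{nk}\le c\gamma_N,\qquad 0\le Z_k(t)\le ch^{-1}\mathbb 1_{\{|T_k-t|\le ch\}}.$$

The weights telescope:

$$\sum_{k=N+1}^nw_{nk}=1-\pi_{N,n}\le1,\qquad\text{where }\pi_{N,n}=\prod_{j=N+1}^n(1-\gamma_j). \tag{9}$$

Let $\Gamma_{jk}=|\operatorname{Cov}(Z_j(t),Z_k(t))|$. Since $\mathbb EZ_k(t)\le c$, we have $\Gamma_{jk}\le ch^{-1}$. By (7), also $\Gamma_{jk}\le ch^{-2}\beta(|j-k|)$.

Suppose that **A₃** holds. Then $\Gamma_{jk}\le c$ for $j\ne k$. Taking the geometric mean of the last two bounds gives $\Gamma_{jk}\le ch^{-1}\beta(|j-k|)^{1/2}$, and this also holds for $j=k$. As $\sum_m\beta(m)^{1/2}<\infty$ when $\nu>2$, we obtain

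$$|w_{nk}Z_k(t)|\le cv_N,\qquad\sum_{j,k}w_{nj}w_{nk}\Gamma_{jk}\le cv_N \tag{10}$$

with $v_N=\gamma_N/h$.

If **A₃** is not assumed, then $5a<\alpha$, and we choose $\varepsilon\in(0,1)$ with $(5+\varepsilon)a<\alpha$. The first two bounds give $\Gamma_{jk}\le ch^{-1-\varepsilon}\beta(|j-k|)^\varepsilon$. By **D₂**, (10) now holds with $v_N=\gamma_Nh^{-1-\varepsilon}$.

In both cases $\sqrt{v_N\log N}=O(r_N)$, and the exponent condition of Proposition 2.1 is met. Apply that proposition to the sums $S_{N,n}(t)$, with $N<n\le2N$ and $t$ in a grid of mesh $N^{-3}$. Both $S_{N,n}$ and its mean are Lipschitz on $[0,\tau]$ with constant $O(h^{-2})=O(N^2)$. Leaving the grid therefore costs only $O(1/N)=O(r_N)$. ∎

### 3.4. Proof of Lemma 2.3

Put

$$R_n(s)=\frac1n\sum_{k\le n}\mathbb 1_{\{Y_k\ge s\}},\qquad L_n(s)=\frac1n\sum_{k\le n}\mathbb 1_{\{Y_k\le s,\ \delta_k=0\}}.$$

Their means $R$ and $L$ satisfy $R(s)=\bar F(s)\bar G(s-)$ and $dL=\bar F\,dG$.

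Each of $R_n$ and $L_n$ evaluates an empirical measure on a nested family of sets. Cut at quantiles as in the Glivenko–Cantelli theorem, using both open and closed half-lines. This gives $O(N)$ sets such that every member of the family lies between two of them whose probabilities differ by at most $1/N$. By (7), Proposition 2.1 applies with $v_N=1/N$ to the empirical frequencies of these sets at the times $N<n\le2N$. Hence

$$\varepsilon_n:=\sup_s|R_n(s)-R(s)|+\sup_s|L_n(s)-L(s)|=O\big(\sqrt{\log n/n}\big)\quad\text{a.s.}$$

In particular, $Y_{(n)}>b$ and $R_n(b)\ge R(b)/2>0$ for large $n$.

Almost surely no censored observation is tied with an uncensored one. So (2) says that $d\bar G_n=-\bar G_n(s-)\,dL_n/R_n$ for $s\le b$. Likewise $d\bar G=-\bar G(s-)\,dL/R$. The quotient rule gives

$$d\Big(\frac{\bar G_n}{\bar G}\Big)=\frac{\bar G_n(s-)}{\bar G(s)}\Big(\frac{dL}{R}-\frac{dL_n}{R_n}\Big).$$

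Thus, for $t\le b$,

$$\frac{\bar G_n(t)}{\bar G(t)}-1=\int_{s\le t}u_n\,d(L-L_n)+\int_{s\le t}u_n\frac{R_n-R}{R}\,dL,\qquad u_n(s)=\frac{\bar G_n(s-)}{\bar G(s)R_n(s)}. \tag{11}$$

For $s\le b$, the function $u_n$ is a product of three monotone functions that are bounded uniformly in large $n$. Its supremum and its total variation are therefore $O(1)$. The first integral is $O(\varepsilon_n)$ by integration by parts, and the second is $O(\varepsilon_n)$ directly. ∎

### 3.5. Proof of Theorem 2.1

Let $\tau^*=\sup\{s:\bar F(s)\bar G(s)>0\}$. Almost surely every uncensored $Y_k$ is smaller than $\tau^*$, because $Y_k\le\tau^*$ and $T_k$ has no atoms. In particular, each $e_n:=\|\tilde f_n-f\|$ is finite.

For $N<n\le2N$, relations (4) and (9) give

$$\tilde f_n-f=\pi_{N,n}(\tilde f_N-f)+\sum_{k=N+1}^nw_{nk}(\mathbb EZ_k-f)+(S_{N,n}-\mathbb ES_{N,n}).$$

By Lemmas 2.1 and 2.2, almost surely and uniformly in these $n$,

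$$e_n\le\pi_{N,n}\,e_N+O(r_N). \tag{12}$$

Now $\pi_{N,2N}\le\exp(-\sum_{N<j\le2N}\gamma_j)$. By **A₂** and (8), there is $\theta<1$ such that $\pi_{N,2N}\,r_N/r_{2N}\le\theta$ for large $N$. Consequently

$$\frac{e_{2N}}{r_{2N}}\le\theta\,\frac{e_N}{r_N}+O(1),$$

so $e_N/r_N$ is bounded. A second use of (12) gives $e_n=O(r_n)$ along all integers.

It remains to replace $\bar G$ by $\bar G_n$. Among the $Y_k$ that contribute to the estimators on $[0,\tau]$, all but finitely many are at most $b_0$. All of them therefore lie below one random rational $b<\tau^*$. Lemma 2.3 holds simultaneously for all rational $b<\tau^*$, so

$$\|\hat f_n-\tilde f_n\|\le\sup_{s\le b}\Big|\frac{\bar G(s)}{\bar G_n(s)}-1\Big|\cdot\Big\|\sum_{k\le n}|w_{nk}|Z_k\Big\|=O\Big(\sqrt{\frac{\log n}n}\Big)\quad\text{a.s.}$$

Here the last norm is at most $\|\tilde f_n\|+O(1)=O(1)$. Indeed, since $\gamma_j\to0$, only a fixed finite set of indices $k$ can have $w_{nk}<0$, and these weights stay bounded. Finally $\sqrt{\log n/n}=O(r_n)$, because $\rho<1/2$. This proves (6).

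If $\gamma_n=O(1/n)$, then (6) implies (5). The same is true if $5a<\alpha$, since then $r_n=h_n^2$ for large $n$. ∎

*Remark.* The theorem also holds for the on-line estimator whose $k$-th term uses $\bar G_k$ in place of $\bar G_n$. By Lemma 2.3 this changes $S_{N,n}$ by $O(\sqrt{\log N/N})$, so (12) is unaffected. Also, if the derivatives in **D₁** are only one-sided, the same proof gives (6) with $[0,\tau]$ replaced by any compact subinterval of $(0,\tau)$.

### 3.6. Proof of Proposition 2.2

Unless stated otherwise we use the following model.

* The kernel is $K(u)=(1-|u|)_+$, and $\tau=5/2$, $\gamma_n=1/(n+1)$, $h_n=n^{-1/5}$. With these stepsizes $w_{nk}=1/(n+1)$.
* The $T_k$ are independent. Their density is smooth on $\mathbb R$, symmetric about $2$, positive on $(1,3)$ and zero elsewhere.
* The $C_k$ are uniform on $[4,5]$.

With these $C_k$ nothing is censored, and almost surely $\hat f_n=\tilde f_n$ on $[0,\tau]$ for large $n$.

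**(a)** If the $C_k$ are uniform on $[0,3/2]$, then $\hat f_n(\tau)=0<f(\tau)$ for every $n$. If instead the $T_k$ are uniform on $[0,3]$, then $\tilde f_n(0)$ has mean tending to $1/6$ and variance tending to $0$, whereas $f(0)=1/3$.

**(b)** Take $\gamma_n=1/(4n)$. On the event $T_1<2$ we have $Z_1(1)>0$, and

$$\tilde f_n(1)-f(1)\ge w_{n1}Z_1(1)\asymp n^{-1/4}.$$

This contradicts (5).

Next take $\gamma_n=(n+1)^{-\alpha}$ and $h_n=n^{-a}$ with $\alpha\le a<1$. Then

$$\tilde f_n(T_n)-\tilde f_{n-1}(T_n)=\gamma_n/h_n-\gamma_n\tilde f_{n-1}(T_n).$$

Since $\liminf\gamma_n/h_n\ge1$ and $T_n\le\tau$ infinitely often, $\tilde f_n$ does not converge uniformly to $f$.

**(c)** Take $\gamma_n=(n+1)^{-\alpha}$ and $h_n=n^{-a}$, and put $v=\gamma_n/h_n\to0$. The last $\lfloor1/\gamma_n\rfloor$ terms of $\tilde f_n(2)$ have weights of order $\gamma_n$. Each of these terms is $O(v)$, and their total variance is of order $v$. Their sum is asymptotically normal by Lindeberg's theorem, and it is independent of the earlier terms. So $\tilde f_n(2)$ falls in any prescribed interval of length $o(\sqrt v)$ with probability tending to $0$. But the rate in (5) is $o(\sqrt v)$.

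**A Markov chain for (d) and (e).** Let $\mu$ be a probability law, and let $q$ be a function with values in $(0,1]$. From the state $x$, the chain stays at $x$ with probability $1-q(x)$. Otherwise it is redrawn from the law proportional to $q\,d\mu$. The law $\mu$ is stationary, and we start from it.

Call the stretches between redraws *runs*. A run with state in $E$ begins at a given time with probability $\int_Eq\,d\mu$. Hence the expected number of such runs meeting $n$ consecutive times is at most

$$\mu(E)+n\int_Eq\,d\mu. \tag{13}$$

Take two copies with independent stationary starting points. Drive them by the same uniform variables and the same new states, each copy being redrawn when the uniform variable is at most its current $q$. Then $\beta(n)$ is at most the probability that they have not met after $n$ steps. While both avoid $\{q<\varepsilon\}$, any uniform variable below $\varepsilon$ makes them meet. With $\varepsilon=(\log n)^2/n$, (13) gives

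$$\beta(n)\le2(1+\log^2n)\,\mu\big(q<(\log n)^2/n\big)+n^{-\log n}. \tag{14}$$

**(d)** Let $(T_k)$ be this chain, with $d\mu=f\,dx$ and $q(x)=1/(1+\log^2|x-2|)$ for $x\neq2$. Then $\mu(q<\varepsilon)\le c\exp(-\varepsilon^{-1/2})$, so **D₂** follows from (14). Write $h=h_n$ and $d_k=|T_k-2|$. We have

$$\Delta_n:=\tilde f_n(2+h)-\tilde f_n(2-h)=\sum_{k\le n}\operatorname{sign}(T_k-2)\,g_k,$$

where

$$g_k=\frac{K((h-d_k)/h_k)-K((h+d_k)/h_k)}{(n+1)h_k}\ge0.$$

Call $k$ *good* if $n/2<k\le n$ and $h/2\le d_k\le h$. For good $k$ we have $h\le h_k\le2h$, and so $g_k\ge1/(4(n+1)h)$. The number of good indices has mean of order $nh=n^{4/5}$, and variance $O(n)$ by (7). Thus $\sum_{k\text{ good}}g_k\ge c$ with probability tending to $1$.

By (13) and Markov's inequality, with probability at least $3/4$ the good indices lie in $O(nh/\log^2n)$ runs. Let $\sigma_i$ be the sum of the $g_k$, $k\le n$, over the $i$-th run. For large $n$, the Cauchy–Schwarz inequality then gives

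$$\sum_i\sigma_i^2\ge\frac{c\log^2n}{nh}\qquad\text{with probability at least }1/2.$$

Given the redraw times and the $d_k$, the signs of the runs are independent and fair. So the conditional second moment of $\Delta_n$ is $\sum\sigma_i^2$, and its conditional fourth moment is at most $3(\sum\sigma_i^2)^2$. The Paley–Zygmund inequality yields

$$\mathbb P\big(|\Delta_n|\ge c\log n/\sqrt{nh}\big)\ge1/24.$$

Since $f(2+h)=f(2-h)$, (5) would force $\Delta_n=O(\sqrt{\log n/(nh)})$ a.s., a contradiction. By Theorem 2.1, **A₃** must fail in this example.

**(e)** Take $h_n=n^{-a}$. Since $(1-a)(\nu+1)<2$, we can choose $\zeta>\nu$ with $1<(1-a)(\zeta+1)<2$, and then $\eta$ with $a(\zeta+1)<\eta<\zeta$. For each integer $m\ge1$, divide $(1,3)$ into $\lceil m^\eta\rceil$ intervals of equal $F$-mass.

The states of the chain are the pairs $(m,J)$, where $J$ is one of these intervals. Under $\mu$, the level $m$ has probability proportional to $m^{-\zeta-1}$, and $J$ is uniform given $m$. Set $q(m,J)=1/m$. Given the chain, draw the $T_k$ independently from $F$ conditioned on the current interval $J$.

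Then $T_k$ has density $f$. Since $\mu(q<\varepsilon)=O(\varepsilon^\zeta)$, (14) gives $\beta(n)=O(n^{-\nu})$ for the chain, and hence for $(T_k)$. Distinguishing whether a redraw occurs between the times $1$ and $j$, we get

$$\mathbb P(T_1\in I,\,T_j\in I)\le\big(1+\mathbb E_\mu\lceil m^\eta\rceil\big)\,\mathbb P(T_1\in I)^2.$$

As $\eta<\zeta$, **A₃** holds.

The runs after the first are i.i.d. with finite mean length, and their level $m$ has probability proportional to $m^{-\zeta-2}$. Put $\ell=\lceil i^{1/(\zeta+1)}\rceil$. For large $i$, with probability at least $c/i$, the $i$-th run has level at least $\ell$, length at least $\ell$, and $J\subset[3/2,5/2]$. By the second Borel–Cantelli lemma this happens infinitely often.

Such a run begins at a time $n+1\asymp i$, and $|J|=O(\ell^{-\eta})=o(h_n)$. Hence $Z_k(t)\ge1/(2h_n)$ for $t\in J$ and $n<k\le n+\ell$. If (5) held, $\|\tilde f_n\|$ would be bounded, and we would have

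$$\tilde f_{n+\ell}(t)-\tilde f_n(t)\ge\frac{c\,\ell}{nh_n}\asymp n^{1/(\zeta+1)-(1-a)}.$$

This exponent exceeds $-(1-a)/2$, whereas the rate in (5) is $n^{-(1-a)/2}\sqrt{\log n}$. This contradiction completes the proof. ∎
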